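# State evolution for compressed Muon: exact high-dimensional dynamics and the placement of the sign

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit versions of Muon alternate two nonlinear maps: the polar factor, which acts on singular values, and the sign, which acts on entries. We compute the large-dimension limit of such iterations. We assume a fixed number of steps, proportional dimensions, Gaussian or Haar-rotated data, odd entrywise maps, and a limit that puts no mass on discontinuities. The limit is a closed recursion coupling a free circular system to a scalar Gaussian process. Any amount of additive Gaussian gradient noise gives the last assumption for the six compressed methods of Smirnova and Kravatskiy. The theorem also covers smoothed Muon on all layers of a network with odd activations and batch size proportional to width.

Three consequences hold in this limit for square weights. At every step, SignMuon has cosine at least $1/5$ with the polar factor it compresses, whatever the conditioning. On ill-conditioned linear objectives, without momentum and at any fixed step, the four methods that take a sign before the oracle can have arbitrarily small cosine with Muon's step. Finally, SignMuon with a dithered sign and a smoothed polar factor attains a dimension-free $\mathcal O(T^{-1/4})$ rate on smooth problems whose gradient applies no entrywise map to matrices indexed like the weights. This guarantee needs neither error feedback nor an alignment assumption.

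## 1 Introduction

Muon steps along the polar factor of a momentum matrix (Jordan et al. 2024). To run it at one bit per parameter, one can take a sign after this oracle, before it, or on both sides, with or without error feedback. Smirnova and Kravatskiy (2026) show that four of these six methods can diverge and that the other two converge. In their experiments, however, the best compressed method always signs after the oracle, a placement with no guarantee. They ask which properties of ordinary problems account for this.

A natural approach is to solve the dynamics on random problems. The difficulty is that the two maps are simple in different bases. The polar factor is tractable for rotation-invariant matrices, and the first sign destroys that invariance. The signed matrix then enters the iterate, the next gradient and the next polar factor. All these matrices have full rank, so the conditioning arguments used for vector iterations do not apply.

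We solve this problem for a general class of matrix computations with Gaussian or Haar-rotated inputs. **Theorem 1** gives their limit when the number of steps is fixed, the dimensions grow proportionally, and a regularity condition holds. From the point of view of singular values, an odd entrywise map acts as a linear map plus an independent Gaussian matrix. From the point of view of entries, a spectral map acts as a linear map plus a Gaussian scalar. Each description supplies the coefficients of the other, and the recursion closes. The entries do not stay Gaussian: each one remembers the earlier signs taken at its own position.

We then apply the limit to square weights.

- Signing after the oracle keeps an absolute fraction of Muon's direction at every step of every regular computation in the class (**Theorem 2**).
- On linear objectives, signing after the oracle keeps Muon's equal treatment of all singular directions. When the objective is ill-conditioned, signing before it moves a direction at most in proportion to its singular value. Error feedback does not remove this loss at a geometric rate (**Theorem 3**).
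- With a dithered sign and a smoothed oracle, the sign-after method converges at the standard stochastic rate, with no dimension factor, on smooth problems that do not single out the weight coordinates (**Theorem 4**).

All results take the dimension to infinity before the number of steps. We do not prove convergence for the undithered sign. The proofs are in the appendix.

## 2 Related Work

**Compressed Muon.** Gruntkowska et al. (2025) analyse Muon with EF21 error feedback (Richtárik et al. 2021). Smirnova and Kravatskiy (2026) specialize that analysis to the scaled sign, with constants that grow with the dimension. Mishra et al. (2026) obtain an $\mathcal O(T^{-1/4})$ rate for SignMuon under an assumed alignment inequality. Randomizing the sign is a known way to remove bias from bounded messages (Safaryan and Richtárik 2021). The new point in Theorem 4 is that a dimension-free dither range suffices along the whole trajectory. Its final descent argument follows Cutkosky and Mehta (2020).

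**Exact dynamics.** State evolution describes iterations that multiply random matrices by a bounded number of vectors (Bayati and Montanari 2011; Yang 2020). Paquette et al. (2026) derive deterministic risk curves for regularized Muon on matrix least squares, with step size inversely proportional to the batch size. They treat SignSGD as a separate method and do not compose the two maps.

**Gaussian equivalence.** That an entrywise map acts on a spectrum as a linear map plus noise is known for random features and untrained networks (Pennington and Worah 2017; Fan and Wang 2020). The closest result is due to Speicher and Wendel (2024), who treat one entrywise map applied to orthogonally invariant matrices. Theorem 1 allows the output to be mixed with its own inputs and passed through any finite number of further spectral and entrywise maps.

**Diagrams.** Jones and Pesenti (2024) show that trees form the asymptotic basis for vector iterations, with Hermite polynomials attached to their branches. We follow their strategy. For matrix iterations the basis turns out to be series–parallel graphs, which carry a Hermite structure and a free structure at once. The norm bound in Lemma 1 is the separator argument of Ahn, Medarametla and Potechin (2016).

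## 3 Problem Statement

Fix a finite set of index *types*, such as inputs, neurons and samples. Type $a$ has $n_a=c_an+\mathcal O(1)$ indices, with $c_a>0$. A matrix has type $(a,b)$ if its rows have type $a$ and its columns type $b$. *Square weights* have type $(a,b)$ with $a\ne b$ and $n_a=n_b=n$. For type $(a,b)$ put

$$
\langle X,Y\rangle=\frac{n}{n_an_b}\operatorname{tr}(X^\top Y),\qquad
\|X\|_p^p=\frac{n}{n_an_b}\sum_i s_i(X)^p,
$$

where $s_i(X)$ are the singular values. The operator norm is $\|X\|_{\rm op}$.

If $X=U\Sigma V^\top$ and $h(0)=0$, write $h(X)=Uh(\Sigma)V^\top$. The smoothed oracle $\operatorname{polar}_\delta$ has $h(s)=\min(s/\delta,1)$, and $\operatorname{polar}_0=\operatorname{polar}$. Square brackets denote entrywise maps at their natural scale:

$$
\phi[X_1,\dots,X_k]_{ij}=n^{-1/2}\phi\big(\sqrt n(X_1)_{ij},\dots,\sqrt n(X_k)_{ij}\big).
$$

The *entry law* of $(X_1,\dots,X_k)$ is the empirical law of these rescaled entries.

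**Assumption 1 (Inputs).** There are finitely many independent inputs, each with distinct row and column types. An input either has i.i.d. $N(0,1/n)$ entries or equals $U\Sigma V^\top$. In the second case $U,V$ are independent Haar matrices, and the singular values are deterministic and bounded, with a convergent empirical law.

**Assumption 2 (Program).** A *program* starts from the inputs and identity matrices and takes a number of steps independent of $n$. Each step is one of the following.

1. A transpose, or a linear combination whose coefficients converge in probability to constants.
2. A product in which one factor has operator norm at most a constant, with probability tending to one.
3. A map $h(X)$ with $h$ Lipschitz, or a map $\operatorname{polar}_\delta(\sum_kX_kY_k)$ with $\delta\ge0$.
4. A map $\phi[X_1,\dots,X_k]$ on matrices of one type $(a,b)$ with $a\ne b$. The function $\phi$ is Borel, satisfies $\phi(-x)=-\phi(x)$, and grows at most linearly.

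A step is *continuous* unless it is an exact polar factor or uses a discontinuous $\phi$.

**The methods.** Let $M_t=\mu M_{t-1}+(1-\mu)G_t$ and $X_t=X_{t-1}-\eta_tD_t$, with $\mu\in[0,1)$ and $\eta_t>0$. SignMuon, MuonUSign and MuonSign use, respectively,

$$
D_t=\operatorname{sign}[\operatorname{polar}M_t],\qquad
D_t=\operatorname{polar}(\operatorname{sign}[M_t]),\qquad
D_t=\operatorname{sign}[\operatorname{polar}(\operatorname{sign}[M_t])].
$$

EF21 tracks a target by adding $\operatorname{mean}|R|\operatorname{sign}(R)$ to an estimate, where $R$ is the target minus the estimate. EF21-SignMuon tracks $\operatorname{polar}M_t$ and steps along the estimate. EF21-MuonUSign tracks $M_t$ and steps along the polar factor of the estimate. Both estimates start at zero. EF21-MuonSign extends EF21-MuonUSign by also tracking $X_t$ and evaluating gradients at the tracked copy. All six are programs whenever the gradient is.

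**The objectives.** The synthetic benchmark of Smirnova and Kravatskiy has gradient $AXB$, with $A,B$ positive definite in independent Haar bases. Given the spectra, this is a program, since each of $A,B$ has the form $CC^\top$ for an input $C$.

Consider also a network $H_l=\phi[W_lH_{l-1}]$ with square loss. Let the data $H_0$, the targets and the initial weights be inputs, and let $\phi$ be odd with bounded continuous derivative. Backpropagation uses products with the weights and the odd map $(u,v)\mapsto\phi'(u)v$. The gradient of layer $l$ is a product $\Delta_lH_{l-1}^\top$. Hence training the first layer by any of the six methods is a program. Training *all* layers by Muon is also a program, because its steps keep the weights bounded in operator norm.

## 4 Theory

### 4.1 State Evolution

The limit assigns to each matrix $X$ an operator $x$, which describes singular values and inner products. If the two types of $X$ differ, it also assigns a real random variable $\hat x$, which describes entries. *Circular* elements are the large-$n$ limits of Gaussian matrices, and *freeness* is the limiting form of their independence. Appendix A.2 constructs all these objects.

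Inputs become free operators with the prescribed singular value laws. Steps 1–3 are executed on operators. Each entrywise step creates a *noise* $\xi$ and its scalar counterpart $\hat\xi$, according to two rules.

**From operators to entries.** Let $\xi_1,\dots,\xi_k$ be the existing noises of the type of $x$, including transposes. Project $x$ on them:

$$
x=x^\circ+\sum_l\lambda_l\xi_l,\quad x^\circ\perp\xi_1,\dots,\xi_k,
\qquad
\hat x=\hat x^\circ+\sum_l\lambda_l\hat\xi_l. \tag{1}
$$

The variables $\hat x^\circ$ of one type are jointly centered Gaussian, with $\mathbb E\,\hat x^\circ\hat y^\circ=\langle x^\circ,y^\circ\rangle$.

**From entries to operators.** For $Y=\phi[X_1,\dots,X_k]$, set $\hat y=\phi(\hat x_1,\dots,\hat x_k)$. Regress $\hat y$ on the Gaussian parts of the arguments of all entrywise steps of this type so far:

$$
\hat y=\sum_j\beta_j\hat x_j^\circ+\hat\xi,\quad \mathbb E\,\hat\xi\hat x_j^\circ=0,
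\qquad
y=\sum_j\beta_jx_j^\circ+\xi. \tag{2}
$$

The noises are jointly circular and free from the inputs. Within one type, $\langle\xi_k,\xi_l\rangle=\mathbb E\,\hat\xi_k\hat\xi_l$.

A program is *regular* if two conditions hold in this recursion. Each $\phi$ is almost surely continuous at its scalar arguments. The singular value law of the argument of each exact polar factor has no atom at zero. Programs made of continuous steps are always regular.

**Theorem 1 (State evolution).** *Under Assumptions 1–2, the following hold in probability as $n\to\infty$ for the matrices of a regular program.*

1. *$\langle X,Y\rangle\to\langle x,y\rangle$.*
2. *The singular value law of $X$ converges to that of $x$.*
3. *For matrices of one type $(a,b)$ with $a\ne b$, the entry law of $(X_1,\dots,X_k)$ converges in the Wasserstein distance $W_2$ to the law of $(\hat x_1,\dots,\hat x_k)$.*

The exact sign and polar factor are discontinuous, but gradient noise makes them regular.

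**Proposition 1 (Regularity).** *Suppose $X_0$ is computed by continuous steps and $G_t=G_t'+\sigma Z_t$ with $\sigma>0$. Here $G_t'$ is computed from earlier matrices by continuous steps, and $Z_t$ is a Gaussian input used nowhere else. Then each of the six methods, with exact signs and polar factors, is a regular program.*

For example, let $A_\infty,B_\infty$ be the limits of $A,B$. SignMuon on the noisy quadratic then follows

$$
\begin{aligned}
m_t&=\mu m_{t-1}+(1-\mu)(A_\infty x_{t-1}B_\infty+\sigma z_t),\\
\operatorname{polar}(m_t)&=q_t^\circ+\textstyle\sum_{s<t}\lambda_{ts}\xi_s,\\
\operatorname{sign}\big(\hat q_t^\circ+\textstyle\sum_{s<t}\lambda_{ts}\hat\xi_s\big)&=\textstyle\sum_{s\le t}\beta_{ts}\hat q_s^\circ+\hat\xi_t,\\
x_t&=x_{t-1}-\eta_t\big(\textstyle\sum_{s\le t}\beta_{ts}q_s^\circ+\xi_t\big).
\end{aligned}
$$

At $t=1$ the direction is $\sqrt{2/\pi}$ times Muon's, plus free noise of variance $1-2/\pi$. At later times the coefficients $\lambda_{ts}$ carry the memory of earlier signs.

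### 4.2 The Sign After the Oracle

For an orthogonal matrix $Q$, the number $\langle Q,\operatorname{sign}[Q]\rangle$ is the cosine between the steps of Muon and SignMuon. It can be as small as $n^{-1/2}$. One might expect repeated signing to drive the polar factor toward such matrices, and the next theorem rules this out in the limit.

**Theorem 2 (SignMuon keeps Muon's direction).** *Let $Q$ be an exact polar factor, of the type of square weights, computed at any step of a regular program. Then $\langle Q,\operatorname{sign}[Q]\rangle$ converges in probability to a number that is at least $1/5$.*

The constant does not depend on the objective, its conditioning, the step sizes or the time. The theorem concerns directions and does not by itself imply descent.

### 4.3 The Sign Before the Oracle

We compare the placements on linear objectives $f(X)=\langle G,X\rangle$, the family on which the three plain placements are known to fail in the worst case. Let $G=\sum_is_iu_iv_i^\top$ be a square input whose limiting singular value law $\nu$ satisfies $\nu(\{0\})=0$ and $\int s^2d\nu=1$. The mean $\bar s=\int s\,d\nu$ is small when a few directions carry most of the energy.

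A direction $D$ has *gain* $r$ if, for every bounded Lipschitz $h$,

$$
\frac1n\sum_ih(s_i)\,u_i^\top Dv_i\longrightarrow\int hr\,d\nu\quad\text{in probability}.
$$

Muon has $r(s)=1$, and gradient descent has $r(s)=s$.

**Theorem 3 (Gains of the six methods).** *On this objective, with exact gradients and $\mu=0$, the following hold.*

1. *SignMuon has constant gain $\sqrt{2/\pi}$. At each step, EF21-SignMuon has a constant gain of at least $0.39$.*
2. *If $\bar s\le1/6$, MuonUSign has $0\le r(s)\le4s$ and MuonSign has $|r(s)|\le7s$.*
3. *There is a positive nonincreasing sequence $\varepsilon_t$, independent of $\nu$, with $\limsup_tt^\theta\varepsilon_t=\infty$ for every $\theta>1/2$. If $\bar s\le\varepsilon_t$, the directions $D_t$ of EF21-MuonUSign and EF21-MuonSign have $0\le r(s)\le s/\varepsilon_t$.*

The limiting inner product with Muon's direction is $\int r\,d\nu$. It is independent of the spectrum for the two sign-after methods. For the other four it is $\mathcal O(\bar s)$ at any fixed step, and $\bar s$ can be arbitrarily small. This division agrees with the nanoGPT experiment of Smirnova and Kravatskiy, where the two sign-after methods lead the compressed methods.

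### 4.4 A Guarantee for the Sign After the Oracle

Let $\Upsilon_t$ have fresh independent entries, uniform on $[-1,1]$. *Dithered SignMuon* starts from $M_1=G_1$ and uses

$$
Q_t=\operatorname{polar}_\delta(M_t),\qquad
D_t=Kn^{-1/2}\operatorname{sign}(\sqrt n\,Q_t+K\Upsilon_t). \tag{3}
$$

It sends one bit per parameter and needs no extra buffer or shared randomness. Making (3) unbiased for every $Q_t$ requires $K=\sqrt n$. On random problems a dimension-free $K$ is enough.

**Theorem 4 (Convergence of dithered SignMuon).** *Let the weights be square, of type $(a,b)$. Suppose $X_0$ and the stochastic gradients are computed from the inputs and iterates by continuous steps, none of them an entrywise step of type $(a,b)$ or $(b,a)$. Suppose, uniformly in $n$, that $\mathbb E[f(X_0)-\inf f]\le\Delta$, that*

$$
\|\nabla f(X)-\nabla f(Y)\|_1\le\min\{L\|X-Y\|_{\rm op},\ L'\|X-Y\|_2\},
$$

*and that $G_t$ is conditionally unbiased with variance at most $\sigma^2$ in $\|\cdot\|_2$. Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. Choose $\eta=T^{-3/4}$, $1-\mu=T^{-1/2}$, $K=40T^{1/4}$ and any $\delta>0$. Then, for an absolute constant $C$,*

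$$
\limsup_{n\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_{t-1})\|_1
\le C(\Delta+L+\sigma)T^{-1/4}+\delta+3L'e^{-\sqrt T}.
$$

The leading term has the order of the standard bound for uncompressed stochastic Muon. It involves only the spectral smoothness constant $L$.

## 5 Conclusion

Regular iterations that mix spectral and odd entrywise maps have an exact limit on large random problems over any fixed horizon. In that limit, a sign after the oracle keeps a fixed part of Muon's direction. A sign before it can lose almost all of that direction, already on linear objectives. The same limit gives a dimension-free guarantee for a dithered sign-after method.

Three questions remain: horizons that grow with the dimension, activations that are not odd, and long-time convergence of the undithered sign.

## A Appendix

### A.1 Series–parallel diagrams

**Proof idea.** A matrix product joins two graphs in series, and an entrywise product joins them in parallel. We show that one family of graph polynomials obeys the free Wick recursion under the first operation and the Hermite recursion under the second. Its span can therefore be read both as a space of operators and as a space of functions of Gaussians.

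Until Part 3 of Appendix A.2, all inputs are Gaussian.

A *diagram* is a multigraph with an ordered pair of terminals. Each vertex has a type. Each edge has a colour, which is an input whose two types are those of its endpoints. Diagrams, *beads* and *branches* are defined together.

- A single edge is both a bead and a branch.
- Two or more beads joined end to end form a diagram. It is a branch if its terminals have different types.
- An odd number, at least three, of branches of one type form a bead when glued along their terminals.

We identify isomorphic diagrams, and $\alpha^\top$ is $\alpha$ with its terminals exchanged. A *bundle* is the gluing of any nonempty multiset of branches of one type. Every diagram is uniquely a word in beads. Every diagram with distinct terminal types is uniquely a bundle of odd size.

Three facts follow by induction on the construction.

- Every vertex lies on a simple path between the terminals. Hence, for any vertex $x$, each component of $\alpha-x$ contains a terminal.
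- The vertices separating the terminals are exactly the joints between consecutive beads.
- A branch that is not an edge has a connected interior and no edge between its terminals.

Let $\alpha$ be a diagram or bundle with $v_\alpha$ interior vertices. Given labels of the appropriate types on its vertices, let $w_e$ be $\sqrt n$ times the input entry selected by the edge $e$. Define

$$
(Z_\alpha)_{ij}=n^{-(v_\alpha+1)/2}\sum_{\text{interior labels}}{:}\prod_ew_e{:}\,,
\qquad
\kappa_\alpha=|\mathrm{Aut}\,\alpha|\prod_{v\text{ interior}}c_{\mathrm{type}(v)}.
$$

The terminals carry the labels $i,j$, and labels may repeat. Colons denote the Gaussian Wick product. Automorphisms act on vertices and edges, fix the terminals, and preserve types and colours. The empty word of type $(a,a)$ has matrix $I$.

We use three standard facts (Janson 1997, Chapters 3 and 5). A product of two Wick products is the sum, over partial pairings between their factors, of the paired covariances times the Wick product of the remaining factors. The expectation of a product of Wick products is the sum over complete pairings with no pair inside one Wick product. All $L^p$ norms of a Gaussian polynomial of bounded degree are comparable. Here a pair of edges contributes $1$ if their colours and endpoint labels agree, and $0$ otherwise.

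**Lemma 1 (Sizes).**

*(a) A Wick product over a fixed multigraph, summed over the labels of $v$ non-isolated vertices, is $\mathcal O(n^{v/2})$ in every $L^p$, uniformly in the other labels.*

*(b) For every diagram or bundle, $\|Z_\alpha\|_{\rm op}$ is $\mathcal O(n^\epsilon)$ in every $L^p$, for every $\epsilon>0$.*

**Proof.** (a) The second moment is a sum over pairings of the edges of two copies. For each pairing, the labels of the first copy determine those of the second. There are therefore $\mathcal O(n^v)$ terms.

(b) Expand $\mathbb E\operatorname{tr}(Z_\alpha Z_\alpha^\top)^q$ over a cycle of $2q$ copies of $\alpha$. A pairing, together with the shared terminals, partitions the vertices into $N$ classes of equal labels. It contributes $\mathcal O(n^{N-q(v_\alpha+1)})$. Let $m_B$ be the number of copies that meet the class $B$. Then $m_B\ge2$ and $\sum_Bm_B\le2q(v_\alpha+2)$.

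Fix $1<k<2q$ and a path through copy $k$, from the terminal shared with copy $k-1$ to the terminal shared with copy $k+1$. Take the last vertex on this path whose class meets an earlier copy. Either it ends the path, or the next edge is paired with a later copy. In both cases its class meets a later copy too.

A class can play this role for at most $m_B-2$ values of $k$. Thus $\sum_B(m_B-2)\ge2q-2$, which gives $N\le q(v_\alpha+1)+1$. The expected trace is $\mathcal O(n)$ for every $q$, and (b) follows. ∎

Write $X\simeq Y$ if the unnormalized Frobenius norm of $X-Y$ is $\mathcal O(n^\epsilon)$ in every $L^p$, for every $\epsilon>0$. This implies $\|X-Y\|_2\to0$. By Lemma 1(b), the relation is preserved by matrix multiplication with $Z_\alpha$. By Lemma 1(a), the largest entry of $\sqrt nZ_\alpha$ is $\mathcal O(n^\epsilon)$ in every $L^p$. The relation is therefore also preserved by entrywise multiplication with $\sqrt nZ_\alpha$.

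**Lemma 2 (Series rule).** *Let $\alpha$ be a bead of type $(a,b)$ and $\beta$ a word starting at type $b$. Then*

$$
Z_\alpha Z_\beta\simeq Z_{\alpha\beta}+c_b\kappa_\alpha\,\mathbf 1\{\beta=\alpha^\top\beta'\}\,Z_{\beta'}. \tag{4}
$$

**Proof.** We may assume $\beta$ is nonempty. Expand the product over partial pairings $\pi$ between the edges of $\alpha$ and $\beta$. Form classes of vertices by identifying the two inner terminals and the corresponding endpoints of paired edges. Call the outer terminals $i$ and $j$.

A class is *shared* if it meets both diagrams. All other classes are singletons. A class is *bare* if it contains no outer terminal and meets no unpaired edge. Bare classes are shared. Define the *defect* of a class $B$ as follows:

- $|B|-2$ if $B$ is bare;
- $|B|$ minus its number of outer terminals, if it contains one;
- $|B|-1$ otherwise.

Let $d$ be the total defect. Summing over a bare class gives a factor $\mathcal O(n)$. By Lemma 1(a), summing over any other non-terminal class gives $\mathcal O(n^{1/2})$. The normalization is $n^{-(v_\alpha+v_\beta+2)/2}$, so each entry of the term $\pi$ is $\mathcal O(n^{-d/2})$ in every $L^p$.

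*Case 1: $i$ and $j$ lie in different classes.* Terms with $d\ge2$ are $\simeq0$. Every neighbour of a bare vertex is shared. Since $\alpha$ connects its shared inner terminal to the non-bare vertex $i$, some shared class is not bare. Hence $d\ge1$.

If $d=1$, there is exactly one shared non-bare class. It is a pair $\{x,y\}$ with $x\in\alpha$ and $y\in\beta$, and all bare classes are pairs. If no class is bare, then $\pi$ is empty, because a paired edge produces two shared classes. This term is $Z_{\alpha\beta}$.

Otherwise the bare vertices of $\alpha$ form a nonempty union of components of $\alpha-x$ that avoids $i$. This union must be the component of the inner terminal. A bead has no separating vertex, so $x=i$ and all edges of $\alpha$ are paired. In the same way, the bare vertices of $\beta$ form the component of its inner terminal in $\beta-y$, and this component avoids $j$. As $y\ne j$, the vertex $y$ is a joint.

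Thus $\pi$ is an isomorphism from $\alpha^\top$ onto the initial part of $\beta$ ending at $y$. When $\beta=\alpha^\top\beta'$ there are $|\mathrm{Aut}\,\alpha|$ such pairings. Summing their bare labels gives $(c_b\kappa_\alpha+\mathcal O(1/n))Z_{\beta'}$.

*Case 2: $i$ and $j$ lie in one class.* The term is diagonal, so it is $\simeq0$ if $d\ge1$. If $d=0$, that class is $\{i,j\}$ and every other shared class is a bare pair. The graphs $\alpha-i$ and $\beta-j$ are connected, so all their vertices are bare. Then $\pi$ is an isomorphism from $\alpha^\top$ to $\beta$. These terms sum to $(c_b\kappa_\alpha+\mathcal O(1/n))I$. ∎

**Lemma 3 (Parallel rule).** *Let $\alpha$ be a branch, and let $\beta$ be a bundle of the same type containing $m$ copies of $\alpha$. Give the empty bundle the matrix with all entries $n^{-1/2}$. With $\circ$ the entrywise product,*

$$
\sqrt n\,Z_\alpha\circ Z_\beta\simeq Z_{\beta+\alpha}+m\kappa_\alpha Z_{\beta-\alpha}. \tag{5}
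$$

**Proof.** Expand as before, now identifying both pairs of terminals. The two terminal classes are distinct because their types differ. Give each of them defect $|B|-2$, and keep the other definitions. A term has entries $\mathcal O(n^{-(d+1)/2})$, so only $d=0$ matters.

In that case the terminal classes contain only terminals, and all other shared classes are bare pairs. The empty pairing gives $Z_{\beta+\alpha}$. Consider a nonempty pairing. If $\alpha$ is an edge, it is paired with an edge joining the terminals of $\beta$. Otherwise some interior vertex of $\alpha$ is bare. In each graph the bare vertices form a union of components of the interior. So the whole interior of $\alpha$ is bare, and it is matched to the interior of one branch of $\beta$.

In both cases the pairing is an isomorphism from $\alpha$ onto a branch of $\beta$. There are $m|\mathrm{Aut}\,\alpha|$ of these. Summing their bare labels gives the last term of (5), up to a factor $1+\mathcal O(1/n)$. ∎

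### A.2 Proof of Theorem 1 (State evolution)

**Part 1: the limit space.** We use the Fock model of a free circular system (Voiculescu 1991; Shlyakhtenko 1999). It is a von Neumann algebra $\mathcal M$ with a finite trace $\tau$. It is generated by orthogonal projections $1_a$ of trace $c_a$ and by bounded elements $e_\alpha$, one for each bead, with $e_{\alpha^\top}=e_\alpha^*$. Their joint moments are the limits, under $n^{-1}\operatorname{tr}$, of those of independent Gaussian matrices with entry variances $\kappa_\alpha/n$.

The *Wick words* $e_\beta$ are defined from the projections $1_a$ by (4), with $e$ in place of $Z$ and equality in place of $\simeq$. They form an orthogonal basis of $L^2(\mathcal M)$. All elements of the closed span of the beads are jointly circular. If a subalgebra is generated by the $1_a$ and an adjoint-closed subspace $V$ of that span, its $L^2$ space is spanned by the Wick words with letters in $V$.

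Let $\mathcal H_{ab}$ be the closed real span of the words of type $(a,b)$, with inner product $\tau(x^*y)/(c_ac_b)$. Then $\|e_\beta\|_2^2=\kappa_\beta$ for nonempty words.

For $a\ne b$, take independent variables $\gamma_\alpha\sim N(0,\kappa_\alpha)$ indexed by the branches of type $(a,b)$, and put $\gamma_{\alpha^\top}=\gamma_\alpha$. Viewing $\beta$ as a bundle, define

$$
\hat e_\beta={:}\prod_{\alpha\in\beta}\gamma_\alpha{:}\,.
$$

If $\beta$ contains $m_\alpha$ copies of $\alpha$, then $\kappa_\beta=\prod_\alpha m_\alpha!\,\kappa_\alpha^{m_\alpha}=\mathbb E\hat e_\beta^2$. Hence $x\mapsto\hat x$ is an isometry from $\mathcal H_{ab}$ onto the odd square-integrable functions of these Gaussians. Split

$$
\mathcal H_{ab}=\mathcal G\oplus\mathcal N, \tag{6}
$$

where $\mathcal G$ is spanned by the branches and $\mathcal N$ by the beads that are not edges. The isometry maps $\mathcal G$ onto the linear functions of the Gaussians. The elements of $\mathcal N$ are jointly circular and free from the inputs. Write $P_{\mathcal G}$ and $P_{\mathcal N}$ for the two projections.

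**Part 2: polynomials.** Let $\mathcal P$ be the set of finite combinations of Wick words, and extend $e_\beta\mapsto Z_\beta$ to a linear map $x\mapsto Z(x)$. Iterating Lemma 2 gives

$$
Z(x)Z(y)\simeq Z(xy),\qquad Z(x)^\top=Z(x^*)\qquad(x,y\in\mathcal P).
$$

By Lemma 1(a), a nonempty word has diagonal entries of size $\mathcal O(n^{-1/2})$. Thus $n^{-1}\operatorname{tr}Z(x)\to\tau(x)$. Here and below, convergence is in probability. In particular, inner products converge. The singular value law of $Z(x)$ converges, with all its moments, to the compactly supported law of $x$.

Equation (5) is the recursion of the Hermite products $\hat e_\beta$. So an entrywise polynomial in the matrices $\sqrt nZ_\alpha$, with $\alpha$ branches, has the same bundle expansion as that polynomial in the $\gamma_\alpha$. The error has vanishing mean square.

For a nonempty bundle, the average entry of $\sqrt nZ_\beta$ is at most $Cn^{-1/2}\|Z_\beta\|_{\rm op}$ in absolute value, and this tends to zero. The entry law of any finite set of branches therefore converges, with all moments, to the law of the corresponding $\gamma_\alpha$. Applying polynomials, we obtain part 3 of the theorem for $Z(x_1),\dots,Z(x_k)$ with $x_l\in\mathcal P$.

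**Part 3: closure under program steps.** Write $X\to x$ if, for every $\epsilon>0$, some $x'\in\mathcal P$ satisfies $\|x-x'\|_2\le\epsilon$ and $\|X-Z(x')\|_2\le\epsilon$ with probability tending to one. By Part 2, this is equivalent to $\|X-Z(x')\|_2\to\|x-x'\|_2$ for all $x'\in\mathcal P$. It implies parts 1 and 3 of the theorem. It is clearly preserved by transposes and linear combinations. We check the other steps.

*Lipschitz spectral maps.* For matrices and in $L^2(\mathcal M)$,

$$
\|h(X)-h(Y)\|_2\le\operatorname{Lip}(h)\|X-Y\|_2.
$$

To see this, extend $h$ oddly and pass to Hermitian dilations, with spectral measures $E_X,E_Y$. Then integrate $|h(s)-h(t)|^2$ against the positive measure $\tau(E_X(ds)E_Y(dt))$.

It thus suffices to treat $X=Z(x')$. Approximate $h$ uniformly on $[0,\|x'\|_{\rm op}]$ by an odd polynomial $p$. Part 2 gives $p(Z(x'))\simeq Z(p(x'))$ and $\|(h-p)(Z(x'))\|_2\to\|(h-p)(x')\|_2$. Hence $h(X)\to h(x)$. Convergence of $\|h(X)\|_2$ for all such $h$ also proves part 2 of the theorem.

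*Haar-rotated inputs.* Realize such an input using the singular vectors of an otherwise unused Gaussian input $Z$, matching singular values in increasing order. The limiting singular value law of $Z$ is atomless. Its monotone transport to the prescribed law can be approximated in $L^2$ by Lipschitz functions $h$ with $h(0)=0$. The input is then approximated in $\|\cdot\|_2$ by $h(Z)$. It therefore converges to an element of the algebra generated by one edge.

*Products.* Let $X\to x$, $Y\to y$ and $\|X\|_{\rm op}\le C$. Then $\|x\|_{\rm op}\le C$. Choose $y'\in\mathcal P$ within $\epsilon$ of $y$. Let $Y'$ be $Z(y')$ with its singular values clipped at $R=\|y'\|_{\rm op}+1$. Part 2 gives $\|Y'-Z(y')\|_4\to0$. Choose $x'\in\mathcal P$ within $\epsilon/R$ of $x$. By Hölder's inequality, consecutive terms of

$$
XY,\quad XY',\quad Z(x')Y',\quad Z(x')Z(y'),\quad Z(x'y')
$$

differ by $\mathcal O(\epsilon)+o(1)$ in $\|\cdot\|_2$. Also $\|xy-x'y'\|_2=\mathcal O(\epsilon)$. Hence $XY\to xy$.

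*The oracle.* Let $M=\sum_kX_kY_k$ and $m=\sum_kx_ky_k$. By Cauchy–Schwarz and Part 2, some $m'\in\mathcal P$ makes both $\|m-m'\|_1$ and $\|M-Z(m')\|_1$ arbitrarily small.

For $\delta>0$, the matrix $Q=\operatorname{polar}_\delta M$ satisfies $\langle M/\delta-Q,Q\rangle=\|M/\delta-Q\|_1$. So $\langle M/\delta-Q,W-Q\rangle\le0$ for every contraction $W$. Adding two such inequalities gives

$$
\|\operatorname{polar}_\delta M-\operatorname{polar}_\delta M'\|_2^2\le\frac2\delta\|M-M'\|_1.
$$

The same argument applies in $L^1(\mathcal M)$. With the Lipschitz case, this yields $\operatorname{polar}_\delta M\to\operatorname{polar}_\delta m$.

In particular, the singular value laws of $M$ converge near zero. The quantity $\|\operatorname{polar}M-\operatorname{polar}_\delta M\|_2^2$ is at most a constant times the fraction of singular values below $\delta$. Under regularity we may let $\delta\downarrow0$, which gives $\operatorname{polar}M\to\operatorname{polar}m$.

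*Entrywise maps.* The variable $\phi(\hat x_1,\dots,\hat x_k)$ is odd and square-integrable. It therefore equals $\hat y$ for a unique $y\in\mathcal H_{ab}$. For $y'\in\mathcal P$, the entry law of $(X_1,\dots,X_k,Z(y'))$ converges in $W_2$. The function $(u,v)\mapsto(\phi(u)-v)^2$ has quadratic growth. By regularity it is almost surely continuous under the limit law. Therefore

$$
\|\phi[X_1,\dots,X_k]-Z(y')\|_2^2\to\mathbb E(\hat y-\hat y')^2=\|y-y'\|_2^2.
$$

**Part 4: the recursion.** For an entrywise step with output $y$, define its noise as $\xi=P_{\mathcal N}y$. We prove two statements by induction over the program. Every operator computed so far lies in the $L^2$ space generated by the edges and the existing noises. Each $\hat\xi$ is a function of the Gaussian parts of the entrywise arguments of its type so far.

Consider the Wick words of type $(a,b)$ in these generators. The edges and all words of length at least two lie in $\mathcal G$. The remaining words are the noises of that type. Hence $P_{\mathcal N}x$ is a combination of existing noises and $x^\circ=P_{\mathcal G}x$. This is (1).

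At a new entrywise step, $\hat y$ is thus a function of the Gaussians $\hat x_j^\circ$. Its projection on all linear functions of Gaussians lies in their span. Inverting the isometry gives (2), and both inductive statements persist. Steps 1–3 stay within the same $L^2$ space. ∎

### A.3 Proof of Proposition 1 (Regularity)

We argue by induction on $t$. Let $\mathcal B$ be generated by the projections and the beads that avoid the colour $Z_t$. Let $\mathcal C$ be the closed span of the other beads of the weight type. Everything computed before $Z_t$ lies in $L^2(\mathcal B)$. Call $y+z$ *fresh* if $y\in L^2(\mathcal B)$ and $0\ne z\in\mathcal C$. Let $\gamma_t$ be the Gaussian of the edge $Z_t$.

**Signs before the oracle.** The momentum is fresh. A sign taken before the oracle has argument $\hat y+\lambda\gamma_t$, with $\lambda>0$ and $\hat y$ independent of $\gamma_t$. This argument has no atom, so the EF21 scale is also positive.

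The output is a function of $\gamma_t$ and of Gaussians that avoid the colour $Z_t$, and it does depend on $\gamma_t$. Every diagram of its expansion that uses this colour is then a bead. So the output is fresh, and in all six methods the argument $m=y+z$ of the oracle is fresh.

**The oracle.** The element $z$ is circular and free from $\mathcal B$. The singular value law of $m$ is therefore the limit of that of $Y+\lambda Z$. Here $\lambda=\|z\|_2$, the matrices $Y$ converge to $y$, and $Z$ is an independent Gaussian input.

Let $k$ count the singular values of $Y+\lambda Z$ below $\delta$. The Jacobian of $\operatorname{polar}_\delta$ is positive semidefinite. It equals $1/\delta$ on the corresponding $k\times k$ block. Gaussian integration by parts gives

$$
Cn\ge\mathbb E\operatorname{tr}\big(Z^\top\operatorname{polar}_\delta(Y+\lambda Z)\big)\ge\frac{\lambda}{n\delta}\,\mathbb Ek^2.
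$$

Thus $\mathbb E(k/n)^2\le C\delta/\lambda$, and the limit law has no atom at zero.

**Signs after the oracle.** Let $q=\operatorname{polar}m$. After transposing if necessary, $qq^*=1_a$. We claim that $q\notin L^2(\mathcal B)+\mathcal C$.

Suppose $q=y'+z'$ is such a decomposition. The part of $qq^*$ with two letters using the colour $Z_t$ is the Wick word $z'\otimes z'^*$. It must vanish, so $z'=0$ and $q\in\mathcal B$. Now $q^*m=|m|$ is self-adjoint. Its part with one such letter gives $q^*z=z^*q$. These two elements are orthogonal, since $z$ and $z^*$ have different types. Hence $z=qq^*z=0$, a contradiction.

It follows that $P_{\mathcal G}q$ has a nonzero component on branches that use the colour $Z_t$ and are not edges. A sign after the oracle is applied to a nonzero multiple of $q$ plus an element of $L^2(\mathcal B)$. By (1), its scalar argument contains that component as a Gaussian summand independent of all the other summands. It therefore has no atom. ∎

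### A.4 Proof of Theorem 2 (SignMuon keeps Muon's direction)

Let $q$ be the limit of $Q$. By regularity, $\|q\|_2=\|q\|_{\rm op}=1$. The element $\xi=P_{\mathcal N}q$ is circular, so the quarter-circle law gives $\|\xi\|_1=\frac8{3\pi}\|\xi\|_2$. Since $\|\xi\|_2^2=\langle q,\xi\rangle\le\|\xi\|_1$, we get

$$
\|P_{\mathcal G}q\|_2^2\ge1-\frac{64}{9\pi^2}>0.279. \tag{7}
$$

Let $\gamma$ be the standard Gaussian obtained by normalizing $\hat q^\circ$. Then

$$
0.528\le\mathbb E\,\hat q\gamma\le2\,\mathbb E|\hat q|+\big(\mathbb E(|\gamma|-2)_+^2\big)^{1/2}.
$$

With $\varphi$ the standard normal density, $\mathbb E(|\gamma|-2)_+^2=10\,\mathbb P(\gamma>2)-4\varphi(2)<0.012$. Hence $\mathbb E|\hat q|>1/5$. Finally, $\langle Q,\operatorname{sign}[Q]\rangle$ is the average of $|\sqrt nQ_{ij}|$, which converges to $\mathbb E|\hat q|$. ∎

### A.5 Proof of Theorem 3 (Gains of the six methods)

Let $g=u|g|$ be the limit of $G$. Both $g$ and $u$ lie in $\mathcal G$, so $\hat g$ and $\hat u$ are standard Gaussians. By Theorem 1, the gain of a direction with limit $d$ is determined by $\langle u\,h(|g|),d\rangle=\int hr\,d\nu$. It is linear in $d$. It equals $1$ for $u$, equals $s$ for $g$, and vanishes on $\mathcal N$.

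**Part 1: a noisy polar factor.** Let $z$ be circular with unit variance and free from $g$, and let $\sigma>0$. Tildes denote Hermitian dilations. We use the Dyson equation for operator-valued semicircular elements (Helton, Rashidi Far and Speicher 2007). In this case it states that the conditional expectation of $(\tilde g+\sigma\tilde z-iy)^{-1}$ on the algebra of $g$ is $(\tilde g-iw)^{-1}$, where $w=w(y)>0$ solves

$$
w=y+\sigma^2\int\frac{w}{s^2+w^2}\,d\nu(s)\qquad(y>0). \tag{8}
$$

Equation (8) gives $y\le w\le y+\sigma$. The mass at zero of the singular value law of $g+\sigma z$ is therefore $\lim_{y\downarrow0}y(w-y)/\sigma^2=0$.

Now use $\operatorname{sign}(x)=\frac2\pi\int_0^\infty x(x^2+y^2)^{-1}dy$, whose truncations are uniformly bounded. It shows that $\operatorname{polar}(g+\sigma z)$ has gain

$$
r_\sigma(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+w(y)^2}\,dy.
$$

Suppose $\bar s\le\sigma/4$. Markov's inequality gives $\nu([0,\sigma/2])\ge1/2$. Dividing (8) by $w$ then gives $1\ge\frac{\sigma^2}{2}(\sigma^2/4+w^2)^{-1}$, so $w\ge\max(y,\sigma/2)$. Therefore

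$$
0\le r_\sigma(s)\le\frac{8s}{\pi\sigma}\qquad\text{if }\bar s\le\sigma/4. \tag{9}
$$

**Part 2: the three placements.** By (2), the SignMuon direction is $\sqrt{2/\pi}\,u$ plus an element of $\mathcal N$. Its gain is $\sqrt{2/\pi}$.

Likewise, $\operatorname{sign}[G]$ converges to $\sqrt{2/\pi}\,(g+\sigma z)$, with $z\in\mathcal N$ and $\sigma^2=\pi/2-1$. Since $1/6<\sigma/4$, equation (9) shows that the MuonUSign direction $q=\operatorname{polar}(g+\sigma z)$ has gain between $0$ and $3.38s$.

For MuonSign, write $P_{\mathcal G}q=\rho g+\omega g'$, with $g'\perp g$, $\|g'\|_2=1$ and $\omega\ge0$. Here $0\le\rho=\langle g,q\rangle\le\bar s$. By (7), $\omega^2>0.279-1/36>1/4$. Thus $\hat q$ is a function of $\hat g$ plus the independent Gaussian $\omega\hat g'$, and the outer sign is regular.

The output of that sign has $\mathcal G$-part $b_1g+b_2g'$, with $b_1^2+b_2^2\le1$. The gain of $g'$ is $(r_\sigma(s)-\rho s)/\omega$, which is at most $6.76s$ in absolute value. Hence $|r(s)|\le\sqrt{1+6.76^2}\,s\le7s$.

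**Part 3: error feedback.** In all three methods the tracked target, $u$ or $g$, is constant in time. Its entry variable is a standard Gaussian $\gamma$. The model tracking of EF21-MuonSign does not affect $D_t$, because the gradient is constant. The scalar residual obeys

$$
R_0=\gamma,\qquad R_t=R_{t-1}-\alpha_t\operatorname{sign}R_{t-1},\qquad\alpha_t=\mathbb E|R_{t-1}|.
$$

Each $R_t$ is a piecewise linear function of $\gamma$ with slope one, so it has no atoms. Put $\ell_t^2=\mathbb ER_t^2>0$ and $\rho_t=\mathbb E\gamma R_t$. Then $\ell_t^2=\ell_{t-1}^2-\alpha_t^2$. The estimate equals $1-\rho_t$ times the target, plus an element of $\mathcal N$ of variance $\ell_t^2-\rho_t^2$.

For $t\ge1$ we have $|\rho_t|\le\ell_1=\sqrt{1-2/\pi}<0.61$. This proves the claim for EF21-SignMuon.

The other two methods step along $\operatorname{polar}(g+\sigma_tz)$, where $\sigma_t=(\ell_t^2-\rho_t^2)^{1/2}/(1-\rho_t)$. The variable $R_1$ does not determine $\gamma$, since every value in $(-\alpha_1,\alpha_1)$ has two preimages. Hence $c_0=\|\mathbb E[\gamma\mid R_1]\|_{L^2}<1$. As $R_t$ is a function of $R_1$, we have $|\rho_t|\le c_0\ell_t$. Setting $\varepsilon_t=\ell_t\sqrt{1-c_0^2}/8$, we obtain $\sigma_t\ge4\varepsilon_t$. Equation (9) then gives the stated bound on the gain.

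Finally, suppose $\ell_t=\mathcal O(t^{-\theta})$ for some $\theta>1/2$. Cauchy–Schwarz gives $\sum_{s=t+1}^{2t}\alpha_s\le\sqrt t\,\ell_t$. Summing over dyadic $t$ shows that $A=\sum_s\alpha_s$ is finite. But $|R_t|\ge|\gamma|-A$, so $\ell_t^2\ge\mathbb E(|\gamma|-A)_+^2>0$ for all $t$. This is a contradiction. ∎

### A.6 Proof of Theorem 4 (Convergence of dithered SignMuon)

Generate $\Upsilon_t$ as an odd entrywise function of a fresh Gaussian input, and let $\omega_t$ be the scalar variable of that input. The dither is independent and atomless, so the program is regular.

Given $Q_t$, the mean of $\sqrt nD_t$ is $\sqrt nQ_t$ clipped entrywise to $[-K,K]$. Write

$$
D_t=Q_t+B_t+E_t,
$$

where $B_t$ is the clipping bias and $E_t$ is conditionally centered. Let $b_t$ and $\epsilon_t$ be the corresponding scalar variables.

**Part 1: the bias stays small.** Put $\theta_t^2=\sum_{s\le t}\mathbb Eb_s^2$. We show by induction that $\theta_t\le e^{-\sqrt T}$ for $t\le T$. Throughout this part we identify $\mathcal H_{ab}$ with its space of scalar variables.

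The only noises of type $(a,b)$ are the $P_{\mathcal N}d_s$, where $d_s$ is the limit of $D_s$. By (1) and induction on $s$, those with $s<t$ span the same space as the $P_{\mathcal N}(\epsilon_s+b_s)$ with $s<t$. Hence

$$
\hat q_t=\gamma+\sum_{s<t}\lambda_s(\epsilon_s+b_s), \tag{10}
$$

where $\gamma$ is a centered Gaussian and the $\lambda_s$ are deterministic.

The variable $\hat q_s$ does not depend on $\omega_s,\omega_{s+1},\dots$. Reveal all the other Gaussians first, and then $\omega_1,\omega_2,\dots$ in order. The $\epsilon_s$ are then martingale differences. Each lies conditionally in an interval of length $2K$, and $K^2-1\le\mathbb E\epsilon_s^2\le K^2$.

The linear part of $\epsilon_s$ is $\rho_s\omega_s$, where $|\rho_s|=|\mathbb E\,\hat d_s\omega_s|\le K\sqrt{2/\pi}$. So the $P_{\mathcal N}\epsilon_s$ are martingale differences too. They are orthogonal, with squared norms at least $(1-2/\pi)K^2-1\ge K^2/3$.

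Let $|\lambda|$ be the Euclidean norm of the coefficients in (10). Projecting (10) on $\mathcal N$ and using $\theta_{t-1}\le1$ gives

$$
1\ge|\lambda|\big(K/\sqrt3-1\big),\qquad\text{so}\qquad|\lambda|\le2/K.
$$

It follows from (10) that $\|\gamma\|_{L^2}\le1+|\lambda|(K+1)\le4$. By the Azuma–Hoeffding inequality, $\sum_s\lambda_s\epsilon_s$ is sub-Gaussian with parameter $K|\lambda|\le2$. Sub-Gaussian parameters are subadditive without independence. Hence $S=\gamma+\sum_s\lambda_s\epsilon_s$ satisfies

$$
\mathbb P(|S|>x)\le2e^{-x^2/72},\qquad\mathbb E(|S|-K)_+^2\le144e^{-K^2/72}.
$$

Since $|b_t|=(|\hat q_t|-K)_+\le(|S|-K)_++|\sum_s\lambda_sb_s|$, we obtain

$$
\theta_t^2\le(1+8/K^2)\,\theta_{t-1}^2+288e^{-K^2/72}.
$$

Iterating gives $\theta_t^2\le36K^2\exp(8T/K^2-K^2/72)$. For $K=40T^{1/4}$ this is at most $e^{-2\sqrt T}$, which closes the induction.

Put $\vartheta_n=\eta\sum_{t\le T}\mathbb E\|B_t\|_2$. Since $\|B_t\|_2\le1$, Theorem 1 and bounded convergence give

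$$
\limsup_n\vartheta_n\le\eta\sqrt T\,\theta_T\le e^{-\sqrt T}. \tag{11}
$$

**Part 2: descent.** We now work at finite $n$. Remove the bias from the iterates by setting

$$
Y_t=X_0-\eta\sum_{s\le t}(Q_s+E_s),\qquad H_t=\nabla f(Y_{t-1}).
$$

Then $\mathbb E\|H_t-\nabla f(X_{t-1})\|_1\le L'\vartheta_n$.

For unit vectors $u,v$ and a set of times $J$, the variable $u^\top(\sum_{s\in J}E_s)v$ is sub-Gaussian with parameter $K\sqrt{|J|/n}$. A union bound over two $1/4$-nets, each of size at most $9^n$, gives

$$
\mathbb E\Big\|\sum_{s\in J}E_s\Big\|_{\rm op}^2\le CK^2|J|.
$$

Consequently $\mathbb E\|H_t-H_s\|_1\le CL\eta\big(t-s+K\sqrt{t-s}\big)$ for $s\le t$.

Let $\beta=1-\mu$. The momentum $M_t$ is a weighted average of $G_1,\dots,G_t$. Its mean lag is at most $1/\beta$, and its squared weights sum to at most $\beta+\mu^{2(t-1)}$. The gradient noises are orthogonal, and $\|\cdot\|_1\le\|\cdot\|_2$. Hence

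$$
\mathbb E\|M_t-H_t\|_1\le\sigma\big(\sqrt\beta+\mu^{t-1}\big)+CL\eta\Big(\frac1\beta+\frac K{\sqrt\beta}\Big)+L'\vartheta_n. \tag{12}
$$

We have $\|Q_t\|_{\rm op}\le1$ and $\langle M_t,Q_t\rangle\ge\|M_t\|_1-\delta$. Therefore

$$
\langle H_t,Q_t\rangle\ge\|H_t\|_1-2\|M_t-H_t\|_1-\delta.
$$

Spectral smoothness and $\mathbb E\langle H_t,E_t\rangle=0$ give

$$
\mathbb E[f(Y_t)-f(Y_{t-1})]\le-\eta\,\mathbb E\langle H_t,Q_t\rangle+CL\eta^2K^2.
$$

Sum over $t$, insert (12), and return from $H_t$ to $\nabla f(X_{t-1})$:

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_{t-1})\|_1
\le\frac\Delta{\eta T}+2\sigma\Big(\sqrt\beta+\frac1{\beta T}\Big)
+CL\eta\Big(K^2+\frac1\beta+\frac K{\sqrt\beta}\Big)+\delta+3L'\vartheta_n.
$$

The stated parameters and (11) complete the proof. ∎
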